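# A Short Convergence Proof for Chaotic Subspace Correction

Claude

*Autonomous unpublished manuscript*

## 1 Preface

This note gives a short proof of the main theorem of Huang [8, Theorem 3.9]. That theorem concerns a symmetric positive definite (SPD) equation solved by inexact SPD corrections on $m\ge2$ subspaces, taken in any order. It says that every run of steps which uses all the subspaces reduces the error by an explicit factor, whatever the length of the run. We first prove that the squared energy norm of the error is multiplied by at most

$$1-\frac{\omega_1(2-\omega)}{\kappa^{m-1}}.$$

Here $[\omega_1,\omega]\subset(0,2)$ contains the spectra of the preconditioned subproblems, and $\kappa\ge1$ is the stability constant for splitting a vector between one subspace and a sum of others. We then deduce Huang's factor $1-(1-\sigma)^{m-1}$ with no loss in the constants. The definition of $\omega_1$ printed in [8] needs a correction, as Remark 3.5 shows. Finally, we shorten the proof of the application to the S-CR method in the plane [8, Theorem 4.2], and replace the factor $1+H^{-2}$ in it by a logarithm.

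Convergence without a rate is classical; see [1], [6]. The simplest quantitative argument we know is that of Güntürk and Thao [7], as refined by Bauschke and Tung [2, Proposition 3.1]. It gives a bound of the above form for relaxed projections, with a different geometric constant. The idea of paying one constant for each new subspace is found in [2], [7], [8] and, for cyclic projections, in [10]. What we add is Lemma 3.2, an inequality for $m$ fixed vectors. With it, the proof needs no estimate for products of operators, no monotonicity lemma for angles and no induction over the steps of the iteration.

## 2 Description of the Algorithm

We use the framework of [4], [11]. Let $A$ be an SPD operator on a finite dimensional Hilbert space $V\ne\{0\}$ with inner product $(\cdot,\cdot)$. Write $(v,w)_A=(Av,w)$ and $\|v\|_A^2=(v,v)_A$. We solve $Au=f$ by means of a decomposition

$$V=V_1+\cdots+V_m,\qquad m\ge2. \tag{2.1}$$

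The projections onto $V_i$ that are orthogonal for $(\cdot,\cdot)$ and for $(\cdot,\cdot)_A$ are called $Q_i$ and $P_i$, respectively. Put $A_i=Q_iA|_{V_i}$, so that $A_iP_i=Q_iA$. The inexact solver on $V_i$ is an SPD operator $R_i:V_i\to V_i$.

**Algorithm A** ([8]). Choose $u^0\in V$ and indices $\tau(k)\in\{1,\dots,m\}$, and set

$$u^k=u^{k-1}+R_{\tau(k)}Q_{\tau(k)}(f-Au^{k-1}),\qquad k=1,2,\dots. \tag{2.2}$$

The errors $e^k=u^k-u$ satisfy

$$e^k=(I-T_{\tau(k)})e^{k-1},\qquad T_i=R_iA_iP_i. \tag{2.3}$$

In particular, $e^k-e^{k-1}\in V_{\tau(k)}$. The sequence $\tau$ is *admissible* if it takes each value infinitely often. A section of consecutive steps $p+1,\dots,q$ is *complete* if every index occurs in it.

## 3 Abstract Results

Put

$$\omega_1=\min_i\lambda_{\min}(R_iA_i),\qquad \omega=\max_i\lambda_{\max}(R_iA_i),\qquad \delta=\omega_1(2-\omega).$$

Since $R_i$ and $A_i$ are SPD, $\omega_1>0$. We assume $\omega<2$, so that $0<\delta\le\omega(2-\omega)\le1$.

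Let $\kappa$ be the least number $\ge1$ with the following property. Whenever $M_1$ is one of the $V_i$ and $M_2$ is a sum of some of the $V_i$, every $v\in M_1+M_2$ has a splitting

$$v=v_1+v_2,\qquad v_1\in M_1,\quad v_2\in M_2,\qquad \|v_1\|_A^2+\|v_2\|_A^2\le\kappa\|v\|_A^2. \tag{3.1}$$

This number is finite because $V$ is finite dimensional and there are finitely many pairs. It does not depend on the numbering of the subspaces.

The first lemma is the usual energy estimate for one step.

**Lemma 3.1** ([4], [11]) *For every $v\in V$ and every $i$,*

$$\|v\|_A^2-\|(I-T_i)v\|_A^2\ge\delta\|P_iv\|_A^2. \tag{3.2}$$

*Proof.* Since $(T_iv,w)_A=(R_iQ_iAv,Q_iAw)$, the operator $T_i$ is self-adjoint for $(\cdot,\cdot)_A$. The left side is therefore $(T_i(2I-T_i)v,v)_A$. Now $T_i$ vanishes on the kernel of $P_i$, and each of its eigenvalues $\lambda$ on $V_i$ satisfies $\lambda(2-\lambda)\ge\delta$. ∎

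The second lemma resembles Lions' lemma [9], but each projection may act on a different vector.

**Lemma 3.2** *Let $W_0=\{0\}$ and $W_r=V_1+\cdots+V_r$. Suppose that $e,y_1,\dots,y_m\in V$ satisfy $e-y_r\in W_{r-1}$ and $\|y_r\|_A\le\|e\|_A$ for all $r$. Then*

$$\|e\|_A^2\le\kappa^{m-1}\sum_{r=1}^m\|P_ry_r\|_A^2. \tag{3.3}$$

*Proof.* Let $\Pi_r$ be the $A$-orthogonal projection onto $W_r$, and fix $r\ge2$. Split $\Pi_ry_r=v_1+v_2$ as in (3.1), with $v_1\in V_r$ and $v_2\in W_{r-1}$. Then $\|\Pi_ry_r\|_A^2=(P_ry_r,v_1)_A+(\Pi_{r-1}y_r,v_2)_A$, and the Cauchy–Schwarz inequality gives Lions' estimate

$$\|\Pi_ry_r\|_A^2\le\kappa\left(\|\Pi_{r-1}y_r\|_A^2+\|P_ry_r\|_A^2\right). \tag{3.4}$$

Replace $y_r$ by $e$ in the two terms containing $\Pi_r$ and $\Pi_{r-1}$. Because $e-y_r$ lies in both $W_{r-1}$ and $W_r$, Pythagoras' theorem shows that both squared norms increase by the same amount, $\|e\|_A^2-\|y_r\|_A^2\ge0$. Since $\kappa\ge1$, the inequality is preserved:

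$$\|\Pi_re\|_A^2\le\kappa\left(\|\Pi_{r-1}e\|_A^2+\|P_ry_r\|_A^2\right). \tag{3.5}$$

Apply this for $r=m,\dots,2$, and use $\Pi_me=e$ and $\Pi_1e=P_1y_1$. ∎

**Theorem 3.3** *Let $V=\sum_{i=1}^mV_i$ with $m\ge2$, let the $R_i$ be SPD, and let $\omega<2$. For every complete section $p+1,\dots,q$ of Algorithm A,*

$$\|e^q\|_A^2\le\left(1-\frac{\delta}{\kappa^{m-1}}\right)\|e^p\|_A^2. \tag{3.6}$$

*Consequently, for every $\sigma$ with $\sqrt{1-\delta/\kappa}\le\sigma<1$,*

$$\|e^q\|_A\le\left(1-(1-\sigma)^{m-1}\right)\|e^p\|_A. \tag{3.7}$$

*If $\tau$ is admissible, then $u^k\to u$ for every $u^0$.*

*Proof.* Number the subspaces in the order of their first use in the section. Let $y_r$ be the error just before the first use of $V_r$. All earlier corrections in the section lie in $W_{r-1}$, and by Lemma 3.1 no step increases the norm of the error. So Lemma 3.2 applies with $e=e^p$. Summing (3.2) over the section and keeping only the $m$ first uses on the right, we get

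$$\|e^p\|_A^2-\|e^q\|_A^2\ \ge\ \delta\sum_{r=1}^m\|P_ry_r\|_A^2\ \ge\ \frac{\delta}{\kappa^{m-1}}\|e^p\|_A^2.$$

This is (3.6). An admissible sequence divides into infinitely many complete sections, so convergence follows.

For (3.7), put $n=m-1$ and $t=(1-\sigma)^n$. Since $\delta\le1$ and $(1+\sigma)^n+(1-\sigma)^n\ge2$,

$$\delta\kappa^{-n}\ge(\delta/\kappa)^n\ge(1-\sigma^2)^n=t(1+\sigma)^n\ge t(2-t).$$

Hence $1-\delta\kappa^{-n}\le(1-t)^2$. ∎

The two remarks below match this statement with the one printed in [8].

**Remark 3.4** In [8], $C_{M_1M_2}^2$ is a constant for which (3.1) holds for the single pair $M_1,M_2$, and $C_{ij}=C_{V_iV_j}$. The number $\sigma^2$ is the largest of all $1-\delta/C_{M_1M_2}^2$ and all $1-\delta/(9C_{ij}^2)$ with $i\ne j$. This $\sigma$ is allowed in (3.7). Indeed, if $\kappa>1$, then $C_{M_1M_2}^2\ge\kappa$ for some pair. If $\kappa=1$, take $i\ne j$ with $V_i+V_j\ne\{0\}$; the triangle inequality gives $C_{ij}^2\ge1/2$, so $9C_{ij}^2\ge\kappa$. In both cases $\sigma^2\ge1-\delta/\kappa$.

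**Remark 3.5** In [8], $\omega_1$ is printed as the minimum of the spectral radii $\rho(R_iA_i)$. This agrees with our definition when each $R_i$ is a multiple of $A_i^{-1}$. For general solvers the smallest eigenvalue must be used, since otherwise the rate estimate is false.

To see this, take $A=I$ on $\mathbb R^3$, $V_1=\mathbb R^2\times\{0\}$, $V_2=V_1^\perp$, $R_1=\operatorname{diag}(1,\varepsilon)$ and $R_2=1$, with $0<\varepsilon<1$. Both spectral radii equal $1$, so the printed factor is a number below $1$ that does not depend on $\varepsilon$. Yet one correction on each subspace multiplies the error $(0,1,0)$ by $1-\varepsilon$. The correction of $\omega_1$ adds no hypothesis to the theorem.

## 4 An Application

Let $\Omega\subset\mathbb R^2$ be a bounded polygonal domain of diameter $d$, and let

$$a(v,w)=\int_\Omega\sum_{i,j=1}^2a_{ij}\,\partial_iv\,\partial_jw\,dx,$$

where the symmetric matrix $(a_{ij}(x))$ has its eigenvalues in a fixed interval $[C_0,C_1]\subset(0,\infty)$. Let the closed triangles $E_1,\dots,E_m$, $m\ge2$, form a quasi-uniform coarse triangulation, and let $\mathcal T_h$ be a quasi-uniform refinement of it. As in [8], quasi-uniformity includes shape regularity. The largest diameters in the two meshes are $H$ and $h$, so $h\le H\le d$.

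Let $V\subset H_0^1(\Omega)$ be the continuous piecewise linear space on $\mathcal T_h$, with the $L^2$ inner product and norm $\|\cdot\|$, and define $A$ by $(Av,w)=a(v,w)$. Let $\Omega_i\subset\Omega$ be the interior of the union of the coarse triangles that meet $E_i$. Then $V_i=V\cap H_0^1(\Omega_i)$ is spanned by the nodal basis functions with nodes in $\Omega_i$, and (2.1) holds. Algorithm A with these subspaces is the Schwarz chaotic relaxation (S-CR) method considered in [8]. Below, $C$ and $c$ denote positive constants depending only on $C_0$, $C_1$, $\Omega$ and the quasi-uniformity constants.

Only $\kappa$ remains to be estimated. In [8] this is done with discrete harmonic extensions and $H_{00}^{1/2}$ estimates on edges. We multiply by a cutoff function instead. Cutoffs of this kind are standard in substructuring [5], as is the maximum norm estimate (4.4); compare [3].

**Lemma 4.1** *For the S-CR method,*

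$$\kappa\le C\left(1+\log\frac Hh\right)\left(1+\log\frac dh\right). \tag{4.1}$$

*Proof.* Let $M_1=V_l$ and $M_2=\sum_{j\in J}V_j$, and put $U_1=\Omega_l$ and $U_2=\bigcup_{j\in J}\Omega_j$. Then $M_i$ consists of the functions in $V$ that vanish at all nodes outside the open set $U_i$. Each open coarse triangle or open coarse edge is either contained in $U_i$ or disjoint from it. Call a coarse triangle an *overlap triangle* if its interior lies in $U_1\cap U_2$. All overlap triangles meet $E_l$, so there are at most $C$ of them.

Let $\chi$ be the characteristic function of $U_1$. Define $\theta=\chi$ except in the interior of each overlap triangle, where we set

$$\theta=\frac{\chi_{12}\lambda_1\lambda_2+\chi_{13}\lambda_1\lambda_3+\chi_{23}\lambda_2\lambda_3}{\lambda_1\lambda_2+\lambda_1\lambda_3+\lambda_2\lambda_3}. \tag{4.2}$$

Here the $\lambda_i$ are the barycentric coordinates, and $\chi_{ij}$ is the value of $\chi$ on the open edge joining vertices $i$ and $j$. Thus $0\le\theta\le1$, and (4.2) holds on the open edges of the triangle as well.

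Given $v\in M_1+M_2$, let $v_1\in V$ have the nodal values of $\theta v$, and put $v_2=v-v_1$. At a node outside $U_1$ we have $\theta=0$. At a node outside $U_2$ we have $\theta=1$ or $v=0$. Hence $v_1\in M_1$ and $v_2\in M_2$. A coarse triangle that is not an overlap triangle is disjoint from one of the open sets $U_1,U_2$, so $v_1=0$ or $v_1=v$ on it.

Now let $E$ be an overlap triangle, and let $s(x)$ be the distance from $x\in E$ to the nearest vertex of $E$. If $\lambda_1$, say, is the largest coordinate at $x$, the denominator in (4.2) is at least $(\lambda_2+\lambda_3)/3\ge s(x)/(3H)$. The gradients of the numerator and denominator are at most $C/H$. Therefore $|\nabla\theta|\le C/s$ on $E$ away from its vertices.

For two vertices $y,z$ of a fine triangle $K\subset E$ and any $x\in K$, it follows that

$$|\theta(y)-\theta(z)|\le\frac{Ch}{h+s(x)}.$$

Here we use $0\le\theta\le1$ if $s(x)\le2h$, and otherwise the mean value theorem with $s\ge s(x)/2$ on $K$. Since

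$$v_1(y)-v_1(z)=\theta(y)\,(v(y)-v(z))+(\theta(y)-\theta(z))\,v(z),$$

shape regularity gives $|\nabla v_1|\le C\left(|\nabla v|+\|v\|_\infty/(h+s)\right)$ on $K$. Polar coordinates about the three vertices give $\int_E(h+s)^{-2}dx\le6\pi\log(1+H/h)$. Summing over the coarse triangles, we obtain

$$\|\nabla v_1\|^2\le C\|\nabla v\|^2+C\left(1+\log\frac Hh\right)\|v\|_\infty^2. \tag{4.3}$$

To bound $\|v\|_\infty$, extend $v$ by zero, integrate along the rays from $x\in\Omega$, and average over directions. Splitting the integral at $|x-y|=h$ gives

$$|v(x)|\le\frac1{2\pi}\int_\Omega\frac{|\nabla v(y)|}{|x-y|}\,dy\le h\|\nabla v\|_\infty+\left(\frac1{2\pi}\log\frac dh\right)^{1/2}\|\nabla v\|.$$

As $\nabla v$ is constant on each fine triangle, $h\|\nabla v\|_\infty\le C\|\nabla v\|$. Thus

$$\|v\|_\infty^2\le C\left(1+\log\frac dh\right)\|\nabla v\|^2. \tag{4.4}$$

Now (4.1) follows from (4.3), (4.4), ellipticity and $\|v_2\|_A\le\|v\|_A+\|v_1\|_A$. ∎

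**Theorem 4.2** *Consider the S-CR method above, with SPD solvers such that the eigenvalues of all $R_iA_i$ lie in $[\omega_1,\omega]\subset(0,2)$. It converges for every admissible $\tau$. Each complete section multiplies the energy norm of the error by at most*

$$\left(1-\frac{\omega_1(2-\omega)}{\left[C(1+\log\frac Hh)(1+\log\frac dh)\right]^{m-1}}\right)^{1/2}, \tag{4.5}$$

*and also by at most the factor of [8, Theorem 4.2],*

$$1-\left(1-\sqrt{1-\frac{c\,\omega_1(2-\omega)}{(1+H^{-2})(1+\log\frac Hh)^2}}\ \right)^{m-1}. \tag{4.6}$$

*The constants $C$ and $c$ do not depend on $H$, $h$, $\omega_1$, $\omega$, $m$ or the section.*

*Proof.* Convergence and (4.5) follow from Theorem 3.3 and Lemma 4.1. Moreover,

$$1+\log\frac dh\le\left(1+\log\frac dH\right)\left(1+\log\frac Hh\right),\qquad 1+\log\frac dH\le\frac dH\le d\,(1+H^{-2}).$$

Hence $\kappa\le c^{-1}(1+H^{-2})(1+\log\frac Hh)^2$ for a suitable $c$. The square root in (4.6) is therefore an allowed value of $\sigma$ in (3.7). ∎
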